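\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Beyond Port Insulation: Zero Forcing and Bounded-Input Safety of Port-Hamiltonian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Port-transversal control barrier functions (CBFs) are known to be feasible under bounded inputs when, among other conditions, every neighbor of the constrained subsystems is actuated.
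We remove this insulation requirement and allow any distance between the constraint and the inputs.
For smooth port-Hamiltonian networks with nondegenerate convex storages and full-rank ports, we build barriers along a node elimination process related to zero forcing.
Their safe sets are compact and can contain any given compact set of strictly allowable states, with an input bound that depends on that set.
For strictly dissipative networks with constant invertible couplings, we obtain a polynomial-time graph test that is necessary and sufficient for such barriers to exist for all parameters and all constraints on given nodes.
When lossless subsystems are allowed, we give a second test for star-shaped constraints on one node, under a growth condition on the storages. It is sufficient on every graph and necessary on trees.
An explicit barrier for a single-input LC ladder illustrates the results.
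\end{abstract}

\section{Introduction}

A CBF safety filter~\cite{ames} is useful only if its constraint can be met with the available input.
This is hard to ensure when the constrained state is several integrations away from the actuators.

High-order CBFs~\cite{xiao} and backstepping or hierarchical constructions~\cite{taylor,cohen,desa} handle high relative degree, but a relative degree condition alone does not keep the input bounded.
The internal dynamics may diverge, and excluding this calls for a minimum phase hypothesis that must be verified on the model~\cite{choi}.
For linear plants, the role of right invertibility and invariant zeros in constrained stabilization is classical~\cite{saberi}.
Leung and Par\'e~\cite{lp} instead use the network structure of port-Hamiltonian systems to extend the energy-aware barriers of~\cite{singletary}.
Their feasibility theorem~\cite[Thm.~2]{lp} covers relative degree two and requires \emph{port insulation}: all neighbors of the constrained nodes carry inputs.
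In later work they describe insulation as necessary for their barrier~\cite{lp2}.

We show that much less actuation suffices once the barrier may follow the graph beyond the first layer of neighbors.
Theorem~\ref{thm:main} proves bounded-input feasibility at any graph distance, given a suitable elimination order of the nodes along full-rank couplings.
Under our regularity assumptions, \cite[Thm.~2]{lp} is the case in which no node has to be eliminated.
For constant invertible couplings, we then determine which graphs guarantee safety for all parameter values.
Theorem~\ref{thm:lossy} does so for strictly dissipative networks.
Theorem~\ref{thm:tree} does so for trees with possibly lossless nodes, one star-shaped constraint on a single node, and storages that satisfy a growth bound.

The elimination process is a targeted variant of zero forcing~\cite{aim} and of its positive semidefinite version~\cite{barioli}, and its obstructions are variants of forts~\cite{brimkov}.
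Zero forcing is a known test for controllability under all choices of weights~\cite{burgarth,monshizadeh}, and our counterexamples borrow the cancellation of weights used in that literature.
The step that adds one node to a barrier is CBF backstepping~\cite{taylor}, written with local storages.
The treatment of undamped parts adapts Lyapunov strictification~\cite{malisoff} and the rescaling of Lyapunov functions in cascades~\cite{mazenc}.

\subsection*{Notation}
For a node set $U$, we write $x_U\in X_U$ for the stacked state, $H_U=\sum_{i\in U}H_i$ for the storage, and $\one_U$ for the indicator vector.
Components of $U$ are those of the induced subgraph.
For $M$ of full row rank, $M^\dagger=M^\top(MM^\top)^{-1}$.
Smooth means $C^\infty$, and $L_Fh=\nabla h^\top F$.

\section{Problem Formulation}

\noindent\textit{System Dynamics.}
We use the model of~\cite{lp}. The nodes $i\in\cV=\{1,\dots,N\}$ have states $x_i\in\R^{n_i}$, efforts $e_i=\nabla H_i(x_i)$, and dynamics
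\begin{equation}\label{eq:sys}
\begin{split}
\dot x_i&=f_i(x)+G_i(x_i)u_i,\\
f_i&=[J_i(x_i)-R_i(x_i)]e_i+\sum_{j\ne i}Q_{ij}(x_i,x_j)e_j .
\end{split}
\end{equation}
All data are smooth, $J_i=-J_i^\top$, $R_i\succeq0$, and $Q_{ji}=-Q_{ij}^\top$.
The graph $\cG$ has an edge $\{i,j\}$ when $Q_{ij}\not\equiv0$, and has no self-loops.
The port nodes are $\cP=\{i:G_i\not\equiv0\}$.
Two assumptions hold throughout.

\begin{assumption}[Storage]\label{as:H}
Each $H_i$ satisfies $\nabla^2H_i\succ0$, and $\nabla H_i$ maps onto $\R^{n_i}$.
We normalize $H_i(0)=0$ and $\nabla H_i(0)=0$.
\end{assumption}

Thus $\nabla H_i$ is a diffeomorphism, $H_i$ is proper, and $x_i^\top e_i\ge H_i(x_i)>0$ for $x_i\neq0$.

\begin{assumption}[Ports]\label{as:G}
The set $\cP$ is nonempty, and $G_p$ has full row rank everywhere for each $p\in\cP$.
\end{assumption}

These are somewhat stronger than the strict convexity and blanket coercivity of~\cite{lp}.
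For a constant $G_p$, coercivity and full row rank coincide.

\vspace{0.5em}
\noindent\textit{Allowable Set.}
Fix a nonempty set $\cB\subseteq\cV\setminus\cP$ of barrier nodes.
A specification is a smooth function $\varphi(x_\cB)$, with allowable set $\cA=\{x:\varphi\ge0\}$.
We call $\varphi$ \emph{star-shaped} if $\varphi(0)>0$ and $x_\cB^\top\nabla\varphi\le0$ on $\{0<\varphi<\delta_0\}$ for some $\delta_0>0$.
Every concave $\varphi$ with $\varphi(0)>0$ qualifies, since then $x_\cB^\top\nabla\varphi\le\varphi-\varphi(0)$.

\begin{definition}[Enforceability]\label{def:enf}
The specification $\varphi$ is \emph{enforceable} if, for every compact set of states $K\subset\{\varphi>0\}$, there are a smooth function $h$, a smooth feedback $k$, and $\lambda\ge0$ such that:
\begin{enumerate}[(E1)]
\item $\cS=\{h\ge0\}$ is a compact subset of $\cA$, $h>0$ on $K$, and $\nabla h\ne0$ on $\{h=0\}$;
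\item $L_Gh\neq0$ almost everywhere on $\partial\cS$;
\item $L_fh+L_Gh\,k\ge-\lambda h$ on $\cS$.
\end{enumerate}
\end{definition}

Property (E2) is port transversality~\cite{lp}.
Suppose the input set contains the ball of radius $\bar u=\max_{\cS}\|k\|<\infty$.
By (E3), the CBF constraint $\dot h\ge-\alpha(h)$ is then feasible on all of $\cS$ for each class-$\mathcal K$ function with $\alpha(s)\ge\lambda s$.
By Nagumo's theorem, any locally Lipschitz filter that enforces it keeps $\cS$ invariant~\cite{ames}.
In particular, every state with $\varphi>0$ is \emph{viable}, meaning that some bounded input keeps its trajectory in $\cA$ forever.

We address three problems:
\begin{enumerate}[(P1)]
\item Find a graph condition that replaces port insulation.
\item Construct barriers satisfying (E1)--(E3) under it.
\item Decide when the condition is also necessary.
\end{enumerate}

\section{Main Results}

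\subsection{Reductions of the Graph}

\begin{definition}[Reduction]
Two moves may be applied to a set $U\subseteq\cV$.
\begin{itemize}
\item \emph{Force} $j\to i$: if $j\notin U\cup\cB$ has exactly one neighbor $i$ in $U$, remove $i$.
\item \emph{Cut} $Z$: remove a nonempty union $Z$ of components of $U$ with $Z\cap\cB=\emptyset$.
\end{itemize}
A \emph{reduction} is a possibly empty sequence of moves that starts from $\cV\setminus\cP$.
Its final set $Y$ is the \emph{remainder}.
\end{definition}

In a force, $e_j$ can steer node $i$ without acting directly on the rest of $U$.
A cut sets aside a subnetwork whose state only has to stay bounded.

\begin{definition}[Trap]
A \emph{trap} is a nonempty set $W\subseteq\cV\setminus\cP$ such that every component of $W$ meets $\cB$, and no node outside $W\cup\cB$ has exactly one neighbor in $W$.
\end{definition}

\begin{lemma}[Greedy test]\label{lem:greedy}
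If there is no trap, every maximal reduction has empty remainder.
If there is a trap, no reduction does.
\end{lemma}

\begin{proof}
A nonempty remainder that admits no move is a trap.
Conversely, let $W\subseteq U$ be a trap.
A force $j\to i$ with $i\in W$ would give $j$ exactly one neighbor in $W$.
A component of $U$ that meets $W$ also meets $\cB$, so it cannot be cut.
Hence $W$ survives every move.
\end{proof}

A reduction has at most $N$ moves, so the test takes polynomial time.

\begin{example}[Ladders]\label{ex:ladder}
Let $\cG$ be a path, as for an LC ladder or a mass--spring chain, and let $\cB=\{b\}$.
Cut the components of $\cV\setminus\cP$ that miss $b$, if there are any.
Then force along the path from a nearest port to $b$.
This removes $b$ with at most one cut, wherever the ports are.
\end{example}

\begin{example}[A trap at distance one]
Consider the triangle
\begin{align*}
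\dot x_1&=-x_1+2x_2+x_3,\qquad \dot x_2=-2x_1-x_2-x_3,\\
\dot x_3&=-x_1+x_2-x_3+u,
\end{align*}
with $\varphi=1-x_1$. The relative degree is two, and $\{1,2\}$ is a trap.
The sum $s=x_1+x_2$ obeys $\dot s=s-4x_1$, so it diverges on every safe trajectory with $s(0)>4$.
Since the plant is exponentially stable, such a trajectory needs an unbounded input.
\end{example}

\subsection{Barrier Synthesis Along a Reduction}

\subsubsection{Conditions on the Moves}
A force $j\to i$ is \emph{admissible} if $Q_{ij}$ is independent of $x_j$ and has full row rank everywhere.
This is automatic for scalar nodes and constant $Q$.

A set $Z$ is \emph{damped} if there is a smooth proper $E_Z:X_Z\to[0,\infty)$ with the following property.
For each compact set of values of $x_{\cV\setminus Z}$, there is $c$ such that, for these values, $\nabla E_Z^\top f_Z\le-1$ whenever $E_Z\ge c$.
If $Q$ is bounded and $R_i\succeq rI$ on $Z$ with $r>0$, then $E_Z=H_Z$ works, because
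\begin{equation}\label{eq:damped}
\dot H_Z\le-r\|e_Z\|^2+\sup\|Q\|\,\|e_Z\|\,\|e_{\cV\setminus Z}\| .
\end{equation}
An asymptotically stable linear subnetwork with constant couplings is also damped, with quadratic $E_Z$.

The network is \emph{tame} if $Q$ is bounded and $\|e_i\|\le c(1+H_i)$ for some $c$ and all $i$.
Quadratic storages and scalar polynomial storages satisfy this growth bound.

\subsubsection{Certificates}
We build the barrier by undoing a reduction one move at a time.
Fix a nonempty compact $K\subset\{\varphi>0\}$ and put $\bar U=U\cup\cB$.
Nodes outside $\bar U$ are called \emph{free}, and their efforts $w$ serve as virtual inputs.
For $l\in\bar U$ and $x\in X_{\bar U}$, we write the drift of node $l$ as $f_l(x,w)$.

\begin{definition}[Certificate]
A \emph{certificate on $U$} consists of $\lambda\ge0$ and three smooth objects on $X_{\bar U}$, namely a function $h$, a virtual feedback $w=\kappa(x)$, and a vector field $F$, such that:
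\begin{enumerate}[(C1)]
\item $F_l(x)=f_l(x,\kappa(x))$ for all $l\in U\setminus\cP$;
\item $\cS=\{h\ge0\}$ is compact, $\varphi\ge0$ on $\cS$, $h>0$ on the projection of $K$, and $\nabla h\neq0$ on $\{h=0\}$;
\item $L_Fh\ge-\lambda h$ on $\cS$.
\end{enumerate}
\end{definition}

Note that (C1) does not restrict the velocities of ports, or of barrier nodes outside $U$.

\begin{lemma}[Initial certificate]\label{lem:seed}
A set $Y\subseteq\cV\setminus\cP$ has a certificate in each of the following cases:
\begin{enumerate}[(i)]
\item $Y=\emptyset$;
\item $Y\cap\cB=\emptyset$ and $\varphi$ is star-shaped;
\item $Y\subseteq\cB$, the set $\{\varphi\ge0\}$ is compact in $X_\cB$, and on $\{\varphi=0\}$ we have $\nabla\varphi\ne0$ and $\nabla\varphi^\top f_\cB(x_\cB,0)\ge0$.
\end{enumerate}
In the first two cases one can take $\lambda=0$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:seed}.
\end{proof}

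\begin{lemma}[Adding a node]\label{lem:node}
Let $U$ have a certificate, and let $U^+=U\cup\{i\}$ with $i\notin U$.
Suppose that $i\in\cP$, or that $U$ results from $U^+$ by an admissible force $j\to i$.
Then $U^+$ has a certificate with the same $\lambda$.
\end{lemma}

\begin{proof}
\emph{Step 1: make $x_i$ a state.}
If $i\in\cB$, it already is one, and we set $h^+=h$ and $F^+=F$.
Otherwise define
\[
\eta=e_i-\kappa_i(x),\qquad \xi=(\nabla H_i)^{-1}(\eta).
\]
The map $(x,x_i)\mapsto(x,\xi)$ is a diffeomorphism.
View $Q_{li}$ as a function of $(x_l,e_i)$, and for $l\in\bar U$ define the smooth matrix $\Lambda_l$ by
\[
\Lambda_lv=Q_{li}(x_l,e_i)v+\int_0^1\!\bigl(\partial_2Q_{li}(x_l,\kappa_i+s\eta)[v]\bigr)\kappa_i\,ds .
\]
Replacing the effort $\kappa_i$ by $e_i$ changes $f_l$ by exactly $\Lambda_l\eta$.
Moreover, $\Lambda_l=Q_{li}$ if $\kappa_i(x)=0$ or if $Q_{li}$ is independent of $x_i$.
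Let $\Lambda$ stack these matrices.

Choose any $\beta>0$ for which
\begin{equation}\label{eq:hplus}
h^+=h-\beta H_i(\xi)
\end{equation}
is positive on $K$, and define $F^+$ by
\begin{equation}\label{eq:Fplus}
\begin{split}
\dot x&=F+\Lambda\eta,\\
\dot\xi&=\beta^{-1}\Lambda^\top\nabla h+[J_i(x_i)-R_i(x_i)]\eta-\lambda\xi .
\end{split}
\end{equation}
The set $\{h^+\ge0\}$ is compact and projects into $\cS$.
The terms containing $\Lambda$ cancel in the derivative of $h^+$, which leaves
\begin{equation}\label{eq:cancel}
L_{F^+}h^+=L_Fh+\beta\eta^\top R_i\eta+\lambda\beta\eta^\top\xi .
\end{equation}
Since $\eta^\top\xi\ge H_i(\xi)$, (C3) follows.
A critical point of $h^+$ has $\xi=0$ and $\nabla h=0$, so $h^+=h\neq0$ there. This completes (C2).
We drop the entry $\kappa_i$ from $\kappa$. The identities (C1) for $l\in U\setminus\cP$ persist by the choice of $\Lambda$.

\emph{Step 2: realize the velocity of $i$.}
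Nothing is needed if $i\in\cP$.
Otherwise $j$ is free for $U^+$, and $f_i$ is affine in $w_j$ with coefficient $Q_{ij}(x_i)$.
Replace $\kappa_j$ by
\begin{equation}\label{eq:kplus}
\kappa_j^+=\kappa_j+Q_{ij}^\dagger\bigl(F_i^+-f_i(\cdot,\kappa)\bigr).
\end{equation}
This gives (C1) for $i$. It does not affect (C1) for the nodes of $U$, none of which is adjacent to $j$.
\end{proof}

\begin{lemma}[Undoing a damped cut]\label{lem:cut}
Let $U$ result from $U\cup Z$ by cutting a damped set $Z$.
If $U$ has a certificate, so does $U\cup Z$, with the same $\lambda$.
\end{lemma}

\begin{proof}
No node of $U$ is adjacent to $Z$.
We may therefore drop $\kappa_Z$ and append the equation $\dot x_Z=f_Z(x,x_Z,\kappa(x))$ to $F$. The resulting field $F^+$ satisfies (C1).
For $x\in\cS$, the states of all nodes outside $Z$ lie in a compact set.
Choose the corresponding damping constant $c$ with $c\ge\max_KE_Z$.
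Let $\omega(s)=\exp((\lambda+1)s-1/s)$ for $s>0$ and $\omega(s)=0$ otherwise, and put
\[
h^+=h-\omega(E_Z-c).
\]
Then $h^+=h$ on $K$, and $\{h^+\ge0\}$ is compact and projects into $\cS$.
On this set, $\omega'\ge\lambda\omega$ gives
\[
L_{F^+}h^+\ge-\lambda h+\omega'(E_Z-c)\ge-\lambda h^+ .
\]
Finally, consider a point with $h^+=0$.
If $E_Z>c$, then $\omega'>0$ and $\nabla E_Z\ne0$.
If $E_Z\le c$, then $h=0$ and $\nabla h\ne0$.
In both cases $\nabla h^+\neq0$.
\end{proof}

An undamped set can be driven into resonance by the virtual feedback.
The next lemma prevents this for the last cut, by making that feedback integrable in time.

\begin{lemma}[Undoing an undamped cut]\label{lem:lossless}
Let the network be tame, let $\cB=\{b\}$, and let $\varphi$ be star-shaped.
Let $U\ni b$ result from $U\cup Z\subseteq\cV\setminus\cP$ by cutting $Z$.
If admissible forces alone can remove $b$ from $U$, then $U\cup Z$ has a certificate with $\lambda=0$.
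\end{lemma}

\begin{proof}
See Appendix~\ref{app:lossless}.
\end{proof}

\subsubsection{Feasibility}

\begin{theorem}[Bounded-input feasibility without insulation]\label{thm:main}
Under Assumptions~\ref{as:H} and~\ref{as:G}, consider a reduction with admissible forces and remainder $Y$.
Then $\varphi$ is enforceable in each of the following cases:
\begin{enumerate}[(i)]
\item all cuts are damped and $Y=\emptyset$;
\item all cuts are damped, $Y\cap\cB=\emptyset$, and $\varphi$ is star-shaped;
\item all cuts are damped, and $Y$ and $\varphi$ are as in Lemma~\ref{lem:seed}(iii);
\item all cuts except possibly the last are damped, the network is tame, $\cB=\{b\}$ with $b\notin Y$, and $\varphi$ is star-shaped.
\end{enumerate}
Except in case (iii), one can take $\lambda=0$.
\end{theorem}

\begin{proof}
In cases (i)--(iii), start with Lemma~\ref{lem:seed} and undo the moves by Lemmas~\ref{lem:node} and~\ref{lem:cut}.
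In case (iv), stop the reduction at the force that removes $b$.
If all remaining cuts are damped, case (ii) applies.
Otherwise Lemma~\ref{lem:lossless} gives a certificate on the set that precedes the last cut, and we undo the earlier moves as before.

We now have a certificate on $\cV\setminus\cP$.
Adding the ports by Lemma~\ref{lem:node} gives one on $\cV$.
The feedback $k_p=G_p^\dagger(F_p-f_p)$ yields $f+Gk=F$, so (C2) and (C3) become (E1) and (E3).

Let $p$ be the port added last, so that $h=h^--\beta H_p(\xi)$ by~\eqref{eq:hplus}.
If $L_Gh=0$, then $\nabla_{x_p}h=0$ and hence $\xi=0$.
Zero is a regular value of $h^-$, so $\{\xi=0,\ h^-=0\}$ is a submanifold of codimension $n_p\ge1$ in $\partial\cS$.
This proves (E2).
\end{proof}

When all cuts are damped, the barrier has the closed form
\begin{equation}\label{eq:closed}
h=h_Y-\sum_i\beta_iH_i(\xi_i)-\sum_Z\omega(E_Z-c_Z).
\end{equation}
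Here $h_Y$ comes from Lemma~\ref{lem:seed}, $i$ runs over the ports and the forced nodes outside $\cB$, and $Z$ runs over the cuts.

\begin{remark}[The insulated case]
Suppose the hypotheses of~\cite[Thm.~2]{lp} hold in our setting, with $\cA\neq\emptyset$ and zero a regular value of $\varphi$.
The barrier there is $h_\gamma=\varphi-\gamma^{-1}\sum_j\beta_jH_j$, summed over the neighbors of $\cB$, all of which are ports.
Its zero set is assumed compact. This forces $\cV=\cB\cup\cP$ and makes $\{\varphi\ge0\}$ compact in $X_\cB$.
At points with $\varphi=0$ and $x_\cP=0$, the dominated degeneracy assumption of~\cite{lp} gives $\nabla\varphi^\top f_\cB(x_\cB,0)\ge0$.
Thus case (iii) applies to the empty reduction, and~\eqref{eq:closed} returns $h_\gamma$.
\end{remark}

\subsection{Exact Structural Conditions}

We now fix $(\cG,\cP,\cB)$ and let the parameters vary.
A network is \emph{uniform} if all $n_i$ are equal and $Q_{ij}$ is constant and invertible on every edge. All its forces are then admissible.
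It is \emph{lossy} if $R_i\succeq rI$ for some $r>0$ and all $i$.
It is \emph{linear} if its matrices are constant and its storages are quadratic.

\begin{theorem}[Lossy networks]\label{thm:lossy}
Let $\cG$ have no isolated node. The following are equivalent:
\begin{enumerate}[(a)]
\item There is no trap.
\item In every uniform lossy network on $(\cG,\cP)$, every specification $\varphi(x_\cB)$ is enforceable.
\item In every linear lossy network on $(\cG,\cP)$ with scalar nodes, and for every $\varphi=1-c^\top x_\cB$, all states with $\varphi>0$ are viable.
\end{enumerate}
If (a) fails, there is a counterexample to (c) in which $\int_0^t\|u\|$ grows at least exponentially for every safe input.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:greedy}, inequality~\eqref{eq:damped}, and Theorem~\ref{thm:main}(i) show that (a) implies (b). Clearly (b) implies (c).

Let $W$ be a trap. Take $H=\frac12\|x\|^2$ and $G_p=1$.
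In each component of $W$, choose a spanning tree rooted at a barrier node.
If $j$ has parent $i$, let $Q_{ij}=-Q_{ji}$ be twice the size of the subtree rooted at $j$.
Give the other edges within $W$ weights of magnitude $1/N$.
For $j\in W\setminus\cB$, the tree edges contribute $2$ to $\sum_{i\in W}Q_{ij}$, so we may set
\[
R_j=\sum_{i\in W}Q_{ij}-1>0 .
\]
A node $j\notin W\cup\cB$ has either no neighbor in $W$ or at least two.
Choose nonzero weights on these edges with $\sum_{i\in W}Q_{ij}=0$.
Give all remaining edges magnitude one, and for now set all remaining $R_j$ to one.
By construction,
\[
c^\top=\one_W^\top(I-Q+R)
\]
is supported on $\cB$.
Since $W$ contains no port, $s=\one_W^\top x$ satisfies $\dot s=s-c^\top x$ for every input.

Pick $b\in W\cap\cB$. Increasing $R_b$ changes only the entry $c_b$, so we can make $c_b>\max(0,c_j)$ for all $j\ne b$.
Then $c$ and $\one_W$ are linearly independent.
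Indeed, if $|W|\ge2$, then $c$ is not constant on $W$.
If $W=\{b\}$, then $b$ has a neighbor $j$, necessarily in $\cB$, and $c_j=-Q_{bj}\ne0$.

Choose $x(0)$ with $c^\top x(0)=0$ and $s(0)=2$.
On a safe trajectory $\dot s\ge s-1$, so $s(t)\ge1+e^t$.
The energy balance gives $\|x(t)\|\le\|x(0)\|+\int_0^t\|u\|$.
Hence $\int_0^t\|u\|\ge e^t/\sqrt N-\|x(0)\|$.
\end{proof}

Recall the positive semidefinite forcing rule~\cite{barioli}: a colored node with exactly one neighbor in some component of the uncolored nodes colors that neighbor.
The least size of an initial set that eventually colors $\cG$ is denoted $Z_+(\cG)$.

\begin{corollary}[Port placement]
Let $\cG$ have no isolated node.
All specifications on a single non-port node are enforceable in all uniform lossy networks on $(\cG,\cP)$ if and only if $\cP$ colors $\cG$ under this rule.
The least number of ports that achieves this is $Z_+(\cG)$.
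\end{corollary}

\begin{proof}
The traps for single barrier nodes are the nonempty connected sets $W\subseteq\cV\setminus\cP$ in which no outside node has exactly one neighbor.
No node of such a set can be the first in it to be colored.
Conversely, if the coloring stalls, each uncolored component is such a set.
Apply Theorem~\ref{thm:lossy}.
\end{proof}

Thus one port suffices on a lossy tree, and the $m$ nodes of one side suffice on a lossy $m\times m$ grid.
Insulating every non-port node would require a vertex cover, which has at least $\lfloor m^2/2\rfloor$ nodes on the grid.
Without losses, the number of cuts matters, and the single undamped cut of Theorem~\ref{thm:main}(iv) cannot be replaced by two.

\begin{theorem}[Trees with lossless nodes]\label{thm:tree}
Let $\cG$ be a tree and $\cB=\{b\}$. The following are equivalent:
\begin{enumerate}[(a)]
\item Some reduction with at most one cut removes $b$.
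\item In every uniform tame network on $(\cG,\cP)$, every star-shaped $\varphi(x_b)$ is enforceable.
\item In every uniform linear network on $(\cG,\cP)$ with $n_i=2$, and for every $\varphi=1-c^\top x_b$, all states with $\varphi>0$ are viable.
\end{enumerate}
The implication from (a) to (b) holds on every graph.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main}(iv) shows that (a) implies (b), and (b) implies (c) directly.
Suppose (a) fails.

\emph{Step 1: two nested sets.}
Starting from $\cV\setminus\cP$, force as long as possible, and call the result $W$.
Keep only the component $W_b$ of $b$, force again as long as possible, and call the result $W'$.
Since (a) fails, $b\in W'$.
No node outside $W$ has exactly one neighbor in $W$, and the same holds for $W'$.

Consider the subgraph formed by the edges with an end in $W'$.
Let $T$ be its component containing $b$, and let $C$ be the set of nodes of $T$ in $W'$.
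Each node of $T$ outside $C$ has at least two neighbors in $C$.
It therefore lies on the unique path between two nodes of the connected set $W_b$.
Hence all nodes of $T$ lie in $W$.
Also $|C|\ge2$, since $b$ has a neighbor.

\emph{Step 2: weights.}
Let $v=\one_C$, and let $z\in\R^N$ take distinct nonzero values on $W$ and vanish elsewhere.
We construct a real symmetric matrix $M$ with off-diagonal pattern $\cG$ such that
\begin{equation}\label{eq:chain}
Mv=0,\qquad Mz=v-|C|\one_{\{b\}} .
\end{equation}
Root $T$ at $b$. If $j$ has parent $l$, let $g_{jl}=-g_{lj}$ count the nodes of $C$ in the subtree rooted at $j$.
This count is positive, because a node of $T$ outside $C$ has a child in $C$.
On the edges of $T$, set
\[
M_{jl}=\frac{g_{jl}}{v_jz_l-v_lz_j}.
\]
The denominators are nonzero by the choice of $z$.
For each $j\notin W$, choose nonzero weights on its edges into $W$ so that $(Mz)_j=0$.
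Give all other edges weight one.
Choose $M_{jj}$ so that $(Mv)_j=0$ if $j\in C$, and so that $(Mz)_j=0$ if $j\in W\setminus C$. Set the other diagonal entries to zero.

For every node $j$ of $T$,
\[
v_j(Mz)_j-z_j(Mv)_j=\sum_lg_{jl}=
\begin{cases}v_j,&j\ne b,\\ 1-|C|,&j=b.\end{cases}
\]
For $j\in C$, this gives the required value of $(Mz)_j$. For $j\notin C$, it gives $(Mv)_j=0$.
Nodes outside $T$ have no neighbor in $C$, so~\eqref{eq:chain} holds.

\emph{Step 3: resonance.}
Identify $\R^2$ with $\mathbb C$, and take $H=\frac12\|x\|^2$, $G_p=I$, and
\[
\dot x=Ax+Gu,\qquad A=\mathrm iM-\operatorname{diag}(\one_\cP).
\]
This is a uniform linear network on $(\cG,\cP)$.
Since $v$ and $z$ vanish on $\cP$, \eqref{eq:chain} shows that $v^\top x$ is constant and
\[
\tfrac{d}{dt}\operatorname{Im}(z^\top x)=\operatorname{Re}(v^\top x)-|C|\operatorname{Re}x_b .
\]
Take $\varphi=1-\operatorname{Re}x_b$ and an initial state with $x_b=0$ and $v^\top x=|C|+1$.
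On every safe trajectory the right side is at least one, so the state is unbounded.

However, bounded inputs give bounded states.
The spectrum of $A$ lies in the closed left half-plane.
If $Ay=\mathrm i\nu y$ with $\nu$ real, then $\operatorname{Re}(y^*Ay)=0$. Hence $y_\cP=0$ and $A^*y=-\mathrm i\nu y$.
The span of these eigenvectors thus reduces $A$ and is orthogonal to the range of $G$.
On this span $A$ is skew-Hermitian, and on its orthogonal complement $A$ is Hurwitz.
So the chosen initial state is not viable, and (c) fails.
\end{proof}

For an example, attach two leaves $b$ and $b'$ to a node $i$, join $i$ to a port $p$, and attach one more leaf to $p$.
Removing $b$ takes two cuts, so this tree passes the test of Theorem~\ref{thm:lossy} and fails that of Theorem~\ref{thm:tree}.

\section{Numerical Example}

Consider the single-input LC ladder of~\cite[Sec.~IV]{lp}:
\begin{align*}
\dot q_1&=2\phi_1-\phi_2,&\dot\phi_1&=-q_1-0.2\phi_1+u,\\
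\dot q_2&=\phi_2,&\dot\phi_2&=q_1-0.5q_2-0.05\phi_2 .
\end{align*}
The constraint is $q_1\le0.8$, and the initial state is $(q_1,q_2,\phi_1,\phi_2)=(0.6,0.2,0.5,-0.3)$.
The filter simulated in~\cite{lp}, with $|u|\le10$, violates the constraint.

The graph is the path $L_1,C_1,L_2,C_2$, with the port at $L_1$.
The single force $L_1\to C_1$ removes the barrier node, so the constraint is enforceable by Theorem~\ref{thm:main}(ii).
A quadratic initial certificate gives a barrier that can be checked by hand.
With $\eta=2\phi_1-\frac34\phi_2$, take
\begin{align*}
h&=1.28-2q_1^2-\tfrac14q_2^2-\tfrac12\phi_2^2-\tfrac14\eta^2,\\
k&=-\tfrac{21}{8}q_1-\tfrac3{16}q_2+\tfrac{9}{160}\phi_2+\tfrac1{10}\eta .
\end{align*}
Under $u=k$ we have $\dot q_1=\eta-\frac14\phi_2$ and $\dot\eta=-8q_1$, so $\dot h=0.05\phi_2^2\ge0$.
The safe set lies in $\{|q_1|\le0.8\}$, and $h>0.12$ at the initial state.
By the Cauchy--Schwarz inequality, on $\cS$,
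\[
k^2\le1.28\Bigl[\tfrac12\bigl(\tfrac{21}8\bigr)^2+4\bigl(\tfrac3{16}\bigr)^2+2\bigl(\tfrac9{160}\bigr)^2+\tfrac4{100}\Bigr]<2.16^2 .
\]
Hence one input with $|u|\le2.16$ makes the CBF constraint feasible on all of $\cS$, whatever the nominal input.

\section{Conclusion}
Reductions of the network graph yield port-transversal barriers that are feasible under bounded inputs, at any distance from the ports and without insulation (Theorem~\ref{thm:main}).
For uniform lossy networks, the absence of a trap is the exact structural condition (Theorem~\ref{thm:lossy}).
For uniform tame networks on trees and star-shaped constraints on one node, the exact condition is that one cut suffices (Theorem~\ref{thm:tree}).
The necessity of the latter is proved with two-dimensional nodes. We do not claim it for scalar nodes or for graphs with cycles.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:seed} (Initial certificate)}\label{app:seed}

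\begin{proof}
Take $\kappa=0$ in all cases.
Choose $\gamma>\max_KH_\cV$ and $0<\delta<\min_K\varphi$.
In case (ii), also require $\delta<\min(\delta_0,\varphi(0))$.
Let $\sigma$ be smooth and nondecreasing, with $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[\delta,\infty)$.

(i): Take $F=0$ and $h=\sigma(\varphi)-H_\cB/\gamma-\epsilon$.
By Sard's theorem, there is $\epsilon>0$ for which zero is a regular value and $h>0$ on $K$. The other requirements are immediate.

(ii): Take
\[
h=\sigma(\varphi)-H_{\bar Y}/\gamma .
\]
Its zero superlevel set is compact, $h>0$ on $K$, and $h<0$ wherever $\varphi\le0$.
Put $g=\gamma\sigma'(\varphi)\nabla\varphi$ and $d=e_\cB-g=-\gamma\nabla_{x_\cB}h$.
Since $\varphi$ is star-shaped,
\begin{equation}\label{eq:star}
x_\cB^\top d\ge x_\cB^\top e_\cB>0\qquad\text{for }x_\cB\ne0 .
\end{equation}
So the only critical point of $h$ is the origin, where $h=1$.
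With all drifts evaluated at $w=0$, define
\[
F_Y=f_Y,\qquad F_\cB=f_\cB+\frac{g^\top f_\cB}{\|d\|^2}\,d .
\]
The last term extends smoothly by zero, because $g$ vanishes near $x_\cB=0$.
Now $d^\top F_\cB=e_\cB^\top f_\cB$, and skew-symmetry gives
\[
L_Fh=-\frac1\gamma e_{\bar Y}^\top f_{\bar Y}=\frac1\gamma\sum_{i\in\bar Y}e_i^\top R_ie_i\ge0
\]
on all of $X_{\bar Y}$.

(iii): Take $h=\varphi$ and $F=f_\cB(\cdot,0)$.
By compactness and regularity, $\varphi\ge c_1\operatorname{dist}(\cdot,\partial\cS)$ on $\cS$ for some $c_1>0$.
The smooth function $L_F\varphi$ is nonnegative on $\partial\cS$, so $L_F\varphi\ge-c_2\operatorname{dist}(\cdot,\partial\cS)$ on $\cS$ for some $c_2\ge0$.
Take $\lambda=c_2/c_1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lossless} (Undoing an undamped cut)}\label{app:lossless}

\begin{proof}
Let $j_t\to i_t$, $t=1,\dots,m$, be the forces, with $i_m=b$.
Write $U_t=U\setminus\{i_1,\dots,i_t\}$.

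\emph{Step 1: a certificate that is inactive away from the constraint.}
Start with the certificate on $U_m$ from Appendix~\ref{app:seed}(ii).
Apply Lemma~\ref{lem:node} with $\beta=1/\gamma$ to obtain $(h_t,\kappa^t,F^t)$ on $U_t$ for $t=m-1,\dots,0$.
We claim that, on the open set $\{\varphi>\delta\}$,
\begin{equation}\label{eq:quiet}
h_t=1-H_{\bar U_t}/\gamma,\qquad\kappa^t=0,\qquad F^t=f_{\bar U_t}(\cdot,0).
\end{equation}
This holds for $t=m$. Assume it holds for $t$, and let $i=i_t$.
If $i\ne b$, then on this set $\xi=x_i$ and $\Lambda_l=Q_{li}$, so that
\[
\beta^{-1}\Lambda^\top\nabla h_t=\sum_{l\in\bar U_t}Q_{il}e_l .
\]
Thus~\eqref{eq:hplus} and~\eqref{eq:Fplus} give the claimed $h_{t-1}$ and $F^{t-1}$. If $i=b$, these two objects do not change.
In both cases~\eqref{eq:kplus} gives $\kappa^{t-1}=0$, which proves the claim.

In particular $h_t>0$ on $K$, so the choice $\beta=1/\gamma$ is allowed.
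Write $(h,\kappa,F)$ for the certificate on $U_0=U$.
By~\eqref{eq:cancel}, $L_Fh\ge0$ everywhere.
All superlevel sets of $h$ are compact, so the flow $\Phi_\tau$ of $F$ exists for all $\tau\ge0$.

\emph{Step 2: the virtual inputs cannot remain ineffective.}
Define
\[
y(x)=\partial_wf_U(x,\kappa(x))^\top\nabla h(x).
\]
We claim that $x_b=0$ along any trajectory segment of $F$ on which $y\equiv0$.
To see this, we show by induction on $t$ that $\nabla_{x_{i_t}}h\equiv0$ on the segment.

Assume this holds for all $s<t$.
For these $s$ we have $h_{s-1}=h_s-H_{i_s}(\xi_s)/\gamma$, where $h_s$ is independent of $x_{i_s}$ and $\partial\xi_s/\partial x_{i_s}$ is invertible.
Taking $s=1,\dots,t-1$ in turn, and viewing each $h_s$ as a function on $X_U$, we find on the segment
\begin{equation}\label{eq:xi}
\xi_s\equiv0,\qquad\nabla h=\nabla h_s\qquad(s<t).
\end{equation}
Let $j=j_t$. If $j\notin U$, then
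\[
0=y_j=\sum_{l\in U}(\partial_{w_j}f_l)^\top\nabla_{x_l}h .
\]
Otherwise $j=i_s$ for some $s<t$.
By~\eqref{eq:xi} and~\eqref{eq:Fplus}, the segment projects to a trajectory of $F^{s-1}$, and
\[
0=\dot\xi_s=\gamma\sum_{l\in U_s}\Lambda_l^\top\nabla_{x_l}h ,
\]
where $\Lambda$ is the matrix used when $j$ was added.
Only neighbors of $j$ contribute to either sum.
By the forcing rule, those other than $i_t$ lie in $\{i_1,\dots,i_{t-1}\}$, so they contribute zero.
By admissibility, the coefficient for $l=i_t$ is $Q_{i_tj}^\top$, which is injective.
This completes the induction.
For $t=m$ it gives $\nabla_{x_b}h_m=0$, since $h_{m-1}=h_m$. Hence $x_b=0$ by~\eqref{eq:star}.

\emph{Step 3: make the barrier dominate the feedback.}
The set $D=\cS\cap\{\varphi\le\delta\}$ is compact, and $x_b\neq0$ on it.
By Step~2, there is $\theta>0$ with $\max_{0\le\tau\le1}\|y(\Phi_\tau x)\|>\theta$ for all $x\in D$.
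Choose a smooth $\psi:X_U\to[0,1]$ that is positive exactly where $\|y\|>\theta$, and define
\[
P=\int_0^1\psi\circ\Phi_\tau\,d\tau,\qquad
\Psi=\int_0^1(1-\tau)\,\psi\circ\Phi_\tau\,d\tau .
\]
These functions are smooth, $P\ge0$, $P>0$ on $D$, and $0\le\Psi\le\frac12$.
Integration by parts gives $L_F\Psi=P-\psi$.
For $0<a\le1$, set
\[
\tilde h=h+a^2(\Psi-1),\quad\tilde\kappa=\kappa+a\psi y,\quad\tilde F=f_U(\cdot,\tilde\kappa).
\]
On the compact set $\cS$, Taylor's theorem gives $\tilde F=F+a\psi\,(\partial_wf_U)\,y+O(a^2\psi^2)$.
Hence, with $c_3$ independent of $a$,
\begin{align*}
L_{\tilde F}\tilde h&\ge L_Fh+a\psi\|y\|^2+a^2(P-\psi)-c_3a^2\psi\\
&\ge a^2P+a\psi\bigl(\theta^2-(1+c_3)a\bigr).
\end{align*}
Fix $a$ so small that the right side is at least $a^2(P+\psi)$ and $\tilde h>0$ on $K$.
By~\eqref{eq:quiet}, $\kappa$ vanishes on $\cS\setminus D$, and $P$ is bounded away from zero on $D$.
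So $\|\tilde\kappa\|$ is at most a constant multiple of $P+\psi$ on $\cS$.
Therefore, for some $\mu>0$,
\begin{equation}\label{eq:fuel}
L_{\tilde F}\tilde h\ge\mu\|\tilde\kappa\|\qquad\text{on }\cS .
\end{equation}

\emph{Step 4: attach $Z$.}
There is no edge between $U$ and $Z$, so all outside neighbors of $Z$ are free.
Drop $\tilde\kappa_Z$, and let $F^+$ consist of $\tilde F$ and the dynamics of $Z$ driven by the remaining entries of $\tilde\kappa$. Then (C1) holds.
The energy balance of $Z$ and tameness give
\[
L_{F^+}H_Z\le c_4(1+H_Z)\|\tilde\kappa\|
\]
for some $c_4>0$. Define
\[
h^+=\tilde h-\beta'\log(1+H_Z)-\epsilon .
\]
Choose $0<\beta'\le\mu/c_4$ and $\epsilon>0$ so small that $h^+>0$ on $K$.
By Sard's theorem, $\epsilon$ can also be chosen to make zero a regular value.
Since $\tilde h\le h$, the set $\{h^+\ge0\}$ is compact and projects into $\cS$, which gives (C2).
On this set, \eqref{eq:fuel} yields $L_{F^+}h^+\ge(\mu-\beta'c_4)\|\tilde\kappa\|\ge0$, which is (C3) with $\lambda=0$.
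\end{proof}

\end{document}
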